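\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\orthant}[2]{\RR_+^{#1,(#2)}}
\newcommand{\psdcone}[2]{\cS_+^{#1,(#2)}}
\newcommand{\psd}{\succeq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof that the first derivative relaxation\\
of the positive semidefinite cone is spectrahedral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real symmetric matrix $X$ lies in the first derivative relaxation of the
positive semidefinite cone when its characteristic polynomial has no negative
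critical point. Saunderson proved that this happens exactly when
$\tr(YXY)\geq 0$ for all traceless symmetric $Y$, which for $n\times n$
matrices is a linear matrix inequality of size $\binom{n+1}{2}-1$. We give a
short proof that needs only the spectral theorem and Rolle's theorem. If $X$ is
an invertible boundary point of the relaxation, then $X^{-1}$ is traceless, and
adding a multiple of $X^{-1}$ to $Y$ does not change $\tr(YXY)$. A suitable
multiple removes the only term of this quadratic form that can be negative.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

\paragraph{Hyperbolicity cones and spectrahedra}
Let $p$ be a homogeneous polynomial on a real vector space, and let $e$ be a
point with $p(e)\neq 0$. One calls $p$ \emph{hyperbolic with respect to $e$}
when $t\mapsto p(x-te)$ is real-rooted for every $x$. The points $x$ for which
none of these roots is negative form the \emph{hyperbolicity cone}
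$\Lambda_+(p,e)$. The basic example is the determinant on the space $\cS^n$ of
real symmetric $n\times n$ matrices, with $e=I$, whose cone consists of the
positive semidefinite matrices $X\psd 0$. A \emph{spectrahedral representation
of size $d$} of a cone is a description of it as $\{x : A(x)\psd 0\}$, where
$A$ is a linear map into $\cS^d$.

\paragraph{Derivative relaxations}
For $X\in\cS^n$ with eigenvalues $x_1\leq\cdots\leq x_n$, let $E_k(X)$ be the
$k$th elementary symmetric polynomial in $x_1,\ldots,x_n$. The cone
$\psdcone{n}{k}=\Lambda_+(E_{n-k},I)$ is the \emph{$k$th derivative relaxation}
of the positive semidefinite cone~\cite{Ren06}. Its diagonal slice
$\orthant{n}{k}=\{x\in\RR^n : \diag(x)\in\psdcone{n}{k}\}$ is the corresponding
relaxation of the orthant. We are concerned with $k=1$, where
\[ E_{n-1}(X-tI) = -\frac{d}{dt}\prod_{i=1}^n (x_i-t). \]
Assume from now on that $n\geq 2$. (For $n=1$, both conditions in
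Theorem~\ref{thm:main} below are vacuous.) This derivative vanishes to order
$m-1$ at each eigenvalue of multiplicity $m$, and by Rolle's theorem it has a
root strictly between any two consecutive distinct eigenvalues. That accounts
for all $n-1$ roots. The smallest root, which we denote by $\mu(X)$, therefore
satisfies
\begin{equation}
\label{eq:rolle}
x_1=\mu(X)=x_2 \qquad\text{or}\qquad x_1<\mu(X)<x_2.
\end{equation}
By definition, $X\in\psdcone{n}{1}$ if and only if $\mu(X)\geq 0$.

\paragraph{Generalized Lax conjecture}
Derivative relaxations have served as test cases for the generalized Lax
conjecture, the assertion that all hyperbolicity cones have spectrahedral
representations. The assertion holds in three variables~\cite{HV07}. Recent
preprints prove it for strictly hyperbolic polynomials~\cite{KN26} and give a
counterexample in general~\cite{Ope26}. We do not use any of these results.

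\subsection{Main result: a direct proof of Saunderson's representation}

Our purpose is to give a short, self-contained proof of the following theorem.
Write $I^\perp=\{Y\in\cS^n : \tr(Y)=0\}$.

\begin{theorem}[{Saunderson~\cite[Theorem 1]{Sau18}}]
\label{thm:main}
Fix an arbitrary basis $B_1,\ldots,B_d$ of $I^\perp$, where
$d=\binom{n+1}{2}-1$, and define $\cB:\cS^n\to\cS^d$ by
$\cB(X)_{ij}=\tr(B_iXB_j)$. Then, for every $X\in\cS^n$,
\[ X\in\psdcone{n}{1} \quad\Longleftrightarrow\quad \cB(X)\psd 0. \]
\end{theorem}

The proof is in Section~\ref{sec:geo}. It has the following features.
\begin{itemize}
\item Its only inputs are the spectral theorem and~\eqref{eq:rolle}. It
involves no majorization, no determinantal representation, and no theory of
hyperbolic polynomials.
\item Both implications come from one identity, equation~\eqref{eq:key} below.
\item It does not assume the analogous description of $\orthant{n}{1}$, on
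which the earlier proofs are built. That description comes out as a by-product
(Corollary~\ref{cor:orthant}).
\end{itemize}

\subsection{Related work}

Building on work of Choe, Oxley, Sokal, and Wagner~\cite{COSW04},
Sanyal~\cite{San13} used the Cauchy--Binet formula to write
$E_{n-1}(\diag(x))$ as the determinant of a linear pencil, and so obtained a
spectrahedral representation of $\orthant{n}{1}$. Br\"and\'en~\cite{Bra14}
found representations of all the cones $\orthant{n}{k}$. Saunderson and
Parrilo~\cite{SP15} described the cones $\psdcone{n}{k}$ as projections of
spectrahedral cones.

We know of three earlier proofs of Theorem~\ref{thm:main}, and each starts from
Sanyal's result. The geometric proof in~\cite{Sau18} transfers it to matrices
through Schur's theorem that the spectrum of a symmetric matrix majorizes its
diagonal. The algebraic proof in~\cite{Sau18} applies it twice, once to factor
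$\det\cB(X)$ and once to show that the hyperbolicity cone of the extra factor
contains $\psdcone{n}{1}$. Kummer~\cite{Kum21} proved, by representation
theory, that every $\psdcone{n}{k}$ is spectrahedral, and his construction
turns Sanyal's pencil into Saunderson's~\cite[Example 4.7]{Kum21}.

The closest of these to our argument is Saunderson's algebraic proof. We follow
him in working with the form $\tr(YXY)$ and in reducing to diagonal $X$. The
expansion~\eqref{eq:Q} is in effect computed in~\cite[Lemma 5]{Sau18}, and the
inequality $x_1+x_2\geq 0$ is deduced from Sanyal's result
in~\cite[Lemma 4]{Sau18}. As a bound on the smallest critical point of a
real-rooted polynomial, that inequality is classical (see, e.g.,~\cite{Pey67}).

What we add is to move $X$ to the boundary of the cone and use $X^{-1}$ to
eliminate one entry of $Y$. The general ideas behind this step are known. The
vector $A^{-1}b$ is the standard tool for studying a quadratic form with matrix
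$A$ on a hyperplane $b^\perp$ (see~\cite{Gol73,CC84}), and $X^{-1}$ plays that
role here. Explicit kernel vectors at boundary points are used to identify
spectrahedral cones in~\cite{Kum21,KN26}.

\section{Proof of Theorem~\ref{thm:main}}

Section~\ref{sec:geo} contains the entire proof. Section~\ref{sec:alg} is a
supplement, which recovers the algebraic form of the theorem given
in~\cite{Sau18}.

\subsection{Geometric argument}
\label{sec:geo}

We prove a Rayleigh-type formula for the smallest root.

\begin{theorem}
\label{thm:min}
For every $X\in\cS^n$,
\begin{equation}
\label{eq:min}
\mu(X)=\min\{\tr(YXY) \;:\; Y\in I^\perp,\ \tr(Y^2)=1\}.
\end{equation}
\end{theorem}

This implies Theorem~\ref{thm:main}. Indeed, $y^T\cB(X)y=\tr(YXY)$ for
$Y=\sum_i y_iB_i$, so $\cB(X)\psd 0$ exactly when the right side
of~\eqref{eq:min} is non-negative, while $X\in\psdcone{n}{1}$ exactly when the
left side is.

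\begin{proof}[Proof of Theorem~\ref{thm:min}]
Conjugating $X$ by an orthogonal matrix changes neither side of~\eqref{eq:min},
and subtracting $tI$ from $X$ lowers both sides by $t$. So we may assume that
$X=\diag(x_1,\ldots,x_n)$ with $x_1\leq\cdots\leq x_n$, and that $\mu(X)=0$.
We must then show that the quadratic form
\begin{equation}
\label{eq:Q}
Q(Y)=\tr(YXY)=\frac12\sum_{i,j=1}^n (x_i+x_j)\,Y_{ij}^2
\end{equation}
is non-negative on $I^\perp$ and vanishes at some non-zero element of
$I^\perp$. By~\eqref{eq:rolle} there are two cases.

If $x_1=x_2=0$, then every term of~\eqref{eq:Q} is non-negative, and $Q$
vanishes at $\diag(1,-1,0,\ldots,0)$.

If $x_1<0<x_2$, then $X$ is invertible and
$\tr(X^{-1})=E_{n-1}(X)/\det(X)=0$. Thus $X^{-1}\in I^\perp$, and for all
$Y\in I^\perp$ and $s\in\RR$,
\begin{equation}
\label{eq:key}
Q(Y+sX^{-1})=Q(Y)+2s\tr(Y)+s^2\tr(X^{-1})=Q(Y).
\end{equation}
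Taking $Y=0$ shows that $Q$ vanishes at $X^{-1}$. Taking $s=-x_1Y_{11}$ shows
that it suffices to prove $Q(Y)\geq 0$ when $Y_{11}=0$. For such $Y$ the
$(1,1)$ term of~\eqref{eq:Q} is zero. In every other term, because
$\sum_k 1/x_k=0$,
\[ x_i+x_j\;\geq\; x_1+x_2
   \;=\; x_1x_2\Big(\frac1{x_1}+\frac1{x_2}\Big)
   \;=\; -x_1x_2\sum_{k\geq 3}\frac1{x_k}\;\geq\; 0. \qedhere \]
\end{proof}

\subsection{Algebraic version}
\label{sec:alg}

Saunderson also computed the determinant of $\cB(X)$. The matrix $X^{-1}$ gives
a quick route to this result too, again without Sanyal's representation. Let
$q(X)=\prod_{i<j}(x_i+x_j)$, where $x_1,\ldots,x_n$ are the eigenvalues of $X$.
Being symmetric in the eigenvalues, $q$ is a polynomial in the entries of $X$.

\begin{theorem}[{Saunderson~\cite[Theorem 3]{Sau18}}]
\label{thm:alg}
For each basis of $I^\perp$ there is a constant $c>0$ such that
$\det\cB(X)=c\,q(X)E_{n-1}(X)$. Moreover, $q$ is hyperbolic with respect to
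$I$, and
\[ \psdcone{n}{1}\subseteq\Lambda_+(q,I)
   =\{X\in\cS^n \;:\; x_i+x_j\geq 0 \text{ whenever } i<j\}. \]
\end{theorem}

\begin{proof}
Changing the basis multiplies $\det\cB(X)$ by a positive constant, so take
$B_1,\ldots,B_d$ orthonormal for the trace inner product. Adjoining
$B_0=I/\sqrt n$ gives an orthonormal basis of $\cS^n$. In this basis the
operator $L(Y)=\frac12(XY+YX)$ has entries $\tr(B_iXB_j)$, so $\det\cB(X)$ is
its $(0,0)$ cofactor. If $u_1,\ldots,u_n$ are orthonormal with $Xu_i=x_iu_i$,
then the matrices $u_iu_j^T+u_ju_i^T$ for $i\leq j$ form an eigenbasis of $L$,
with eigenvalues $\frac12(x_i+x_j)$. Hence
$\det L=2^{-\binom n2}q(X)\det(X)$.

For positive definite $X$, the operator $L$ is invertible and
$L^{-1}(I)=X^{-1}$. Cramer's rule gives
\[ \det\cB(X)=\det(L)\,\tr\big(B_0L^{-1}(B_0)\big)
   =\frac{\det(L)\tr(X^{-1})}{n}
   =\frac{q(X)E_{n-1}(X)}{n\,2^{\binom n2}}. \]
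The two ends are polynomials that agree on a non-empty open set, so they agree
for all $X$.

Finally, $q(I)\neq 0$ and the roots of $t\mapsto q(X-tI)$ are the real numbers
$\frac12(x_i+x_j)$ for $i<j$. This proves hyperbolicity and the formula for
$\Lambda_+(q,I)$. Since $\cB(X-tI)=\cB(X)-tI_d$, the identity just proved shows
that these roots are eigenvalues of $\cB(X)$. By Theorem~\ref{thm:main} they
are non-negative when $X\in\psdcone{n}{1}$.
\end{proof}

\section{Discussion}

\subsection{Consequences of the proof}

Because the minimizers in Theorem~\ref{thm:min} are explicit, the proof also
yields Sanyal's description of the first derivative relaxation of the orthant.

\begin{corollary}[Sanyal~\cite{San13}]
\label{cor:orthant}
A vector $x\in\RR^n$ lies in $\orthant{n}{1}$ if and only if
$\sum_i x_iy_i^2\geq 0$ for all $y\in\RR^n$ with $\sum_i y_i=0$.
\end{corollary}

\begin{proof}
We may assume $x_1\leq\cdots\leq x_n$. For $X=\diag(x)$, the proof of
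Theorem~\ref{thm:min} shows that the minimum in~\eqref{eq:min} is attained at a
multiple of $\diag(1,-1,0,\ldots,0)$ or of $(X-\mu(X)I)^{-1}$. Both are
diagonal, so~\eqref{eq:min} remains true when $Y$ is restricted to matrices
$\diag(y)$.
\end{proof}

The proof of Theorem~\ref{thm:min} also applies to complex Hermitian matrices,
with unitary conjugation and with $|Y_{ij}|^2$ in place of $Y_{ij}^2$. The first
derivative relaxation of the Hermitian positive semidefinite cone is therefore
represented by the real symmetric pencil of size $n^2-1$ with entries
$\operatorname{Re}\tr(B_iXB_j)$, where the $B_i$ form a real basis of the
traceless Hermitian matrices.

\subsection{Questions}

\paragraph{Higher derivatives}
Our argument relies on the fact that a matrix in $\psdcone{n}{1}$ has at most
one negative eigenvalue. This fails for the higher relaxations, and we do not
know how to adapt the argument to them.

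\begin{question}
Can Kummer's representations~\cite{Kum21} of $\psdcone{n}{k}$ for $k\geq 2$ be
verified by a similar elimination, using explicit kernel vectors at boundary
points?
\end{question}

\end{document}
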